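# One induction for five optimal decision tree algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

In 2025, He specified five *optimal decision tree* (ODT) problems as brute-force programs and derived an optimal algorithm for each. Three constrain the size of the tree, one constrains its depth, and one concerns binary feature data. The derivations treat the generators separately, and those for the recursive size-constrained and binary-feature algorithms rely on an auxiliary identity that moves a data filter through a generator.

We prove all five algorithms correct with a single induction and without that identity. The idea is to restrict the *output* of a generator and leave its *input* fixed. The proof allows arbitrary splitting rules, every monotone objective, arbitrary tie-breaking, and infeasible subproblems. A four-point example shows that monotonicity cannot be replaced by the condition $g(a,b)\ge\max(a,b)$ with which the original statement identifies it. As an application, we obtain optimal hypersurface trees within the original time bound, after correcting the treatment of points that lie on a splitting hypersurface.

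## 1. Introduction

A decision tree divides a dataset by a sequence of tests and makes one prediction in each resulting part. Greedy methods such as CART (Breiman et al., 1984) choose the tests one at a time. An ODT algorithm must return the best tree in an entire search space, and so it needs a proof of correctness.

Building on the *proper decision trees* of He and Little (2025), He (2025) defines five search spaces by executable generators. The main result of that paper is that five corresponding algorithms return optimal members of these spaces. It consists of three dynamic programming (DP) theorems, for size constraints, depth constraints and binary features, together with a reduction to the *simplified* problem in which the set of rules is fixed. We collect these statements in Theorem 4.

Our contributions are as follows:

- **A single proof**: In Subsection 4.3, one set identity puts the three recursive search spaces into the same form. One induction then proves all three DP theorems. The only lemma is the reduction to the simplified problem, which the theorem asserts in any case.
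- **The role of monotonicity**: In Subsection 4.4, a small example shows which reading of the original hypothesis is correct. It also gives an explicit witness for He's claim that the sequential generators are not monotone.
- **Hypersurface trees**: In Section 5, the same induction yields optimal hypersurface trees without ancestry relations.

Section 2 discusses earlier proofs, and Section 3 fixes notation. Section 4 contains the definitions and the main proof, which ends in Subsection 4.3 and uses nothing that follows it. Section 5 gives the geometric application, and Section 6 concludes.

## 2. How the theorem has been proved and what a proof needs

### 2.1 Earlier proofs and their ingredients

The size-constrained generator and its algorithm handle data in opposite orders. The generator builds both subtrees on the *whole* dataset and filters their leaves afterwards. The algorithm filters *first* and then recurses. Any proof must reconcile the two.

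He and Little (2025) introduce a generator of trees with empty leaves, generalize the downwards accumulations of Gibbons (1996), derive a complete generator, and finally fuse it with minimization. He (2025) gives a shorter calculation. One of its steps, attributed there to the definition of $\mathit{mapD}$, is the following *interchange identity*: filtering the leaves of all generated trees has the same effect as running the generator on filtered data. Proving this takes an induction over the generator, in addition to the induction for optimality. That paper then makes a separate calculation for depth constraints and treats binary features by analogy.

The optimality argument itself is Bellman's (1957) principle, in the monotone form of Karp and Held (1967). Bird and de Moor (1997) and Giegerich and Meyer (2002) give algebraic versions. For decision trees, van der Linden et al. (2023) give a general treatment under a strict order-preservation condition. Upadhya and Cohen (2026) and Chumpitaz-Flores and Miranda (2026) give recent additive versions. These decision tree formulations split the data before recursing, so they do not address the mismatch above.

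We also use Bellman's principle and claim no novelty for it. What we remove is the surrounding work. Our device of carrying a pending filter as an extra parameter is in the spirit of Bird's (1984) accumulation strategy.

### 2.2 What exactly should be proved?

Three points in the original statement need to be made precise.

1. **The hypothesis is monotonicity.** The DP theorems assume an objective built from a leaf cost $f$ and a combining function $g(a,b)\ge\max(a,b)$, and they equate this with a monotonicity property. The original proofs use monotonicity, and the inequality on $g$ alone does not suffice (Proposition 5). We assume monotonicity and nothing else.
2. **Subproblems can be infeasible.** If neither of two rules may be an ancestor of the other, no tree uses exactly those two rules. The original minimizer is undefined on an empty list. We let it return no tree.
3. **Two misprints affect the binary-feature programs.** With no rules, the generator should return one leaf, as its algorithm does. The algorithm should remove the root before distributing the remaining rules, as its generator does.

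## 3. Notations and auxiliary functions

Fix a finite set $\mathit{xs}$ of labeled data items. A *splitting rule* $r$ has complementary regions $r^+$ and $r^-$. For $X\subseteq\mathit{xs}$, write $X^\pm=X\cap r^\pm$ when $r$ is clear from the context.

A *tree* is either a leaf $\mathit{DL}(X)$ with $X\subseteq \mathit{xs}$, or a branch $\mathit{DN}(u,r,v)$ with subtrees $u,v$. The *restriction* $t|Y$ intersects every leaf of $t$ with $Y$. This is He's $\mathit{mapD}_{\cap_Y}(t)$. Leaf by leaf, we have

$$
t|\mathit{xs}=t,\qquad (t|Y)|Z=t|(Y\cap Z). \tag{1}
$$

Both operations extend to sets of trees:

$$
U|Y=\{u|Y: u\in U\},\qquad \mathit{DN}(U,r,V)=\{\mathit{DN}(u,r,v): u\in U,\ v\in V\}.
$$

An *objective* $E$ is a real-valued function on trees. We say that $A$ **solves** a finite set $S$ if both are empty, or if $A=\{a\}$ for some $a\in S$ that minimizes $E$ on $S$. We write $\mathit{min}_E\,S$ for any set that solves $S$.

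The original programs use lists, whose order affects only the choice among tied trees. We allow every such choice, so sets suffice.

## 4. Algorithmic foundation

### 4.1 Definition of ancestry and objective

**Definition 1** *Ancestry relation matrix.* An ancestry relation matrix assigns a value $\boldsymbol K_{rs}\in\{1,0,-1\}$ to each pair of rules, with $\boldsymbol K_{rr}=0$. The values $1$ and $-1$ permit $s$ in the left and right subtree of $r$, respectively. The value $0$ permits neither.

The proper decision tree axioms provide such a matrix. We need no further property of it.

**Definition 2** *Monotone objective.* An objective $E$ is monotone if, for every rule $r$ and all trees $u,u',v,v'$,

$$
\begin{gathered}
E(u|r^+)\le E(u'|r^+)\ \text{ and }\ E(v|r^-)\le E(v'|r^-)\\
\Longrightarrow\quad E(\mathit{DN}(u,r,v))\le E(\mathit{DN}(u',r,v')).
\end{gathered}\tag{2}
$$

This is He's monotonicity property. It holds whenever

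$$
E(\mathit{DL}(X))=f(X),\qquad E(\mathit{DN}(u,r,v))=g\big(E(u|r^+),E(v|r^-)\big) \tag{3}
$$

with $g$ nondecreasing in each argument. Examples are the 0-1 and squared losses, where $g=+$, and the worst leaf cost, where $g=\max$.

### 4.2 Five definitions for optimal decision tree problems

A *budget* $q$ is a finite set of rules $R$ or a natural number $d$. Its size is $|R|$ or $d$, and it is *exhausted* if its size is zero. Any other budget has a finite set of *splits* $(q^+,r,q^-)$, in which $q^+$ and $q^-$ are smaller budgets.

| Problem | Budget | Splits at data $X$ |
|---|---|---|
| rec | $R$ | $(R^+,r,R^-)$, where $r\in R$ has $\boldsymbol K_{rs}\ne0$ for all $s\in R\setminus\{r\}$, and $R^\pm=\{s\in R:\boldsymbol K_{rs}=\pm1\}$ |
| BF | $R$ | $(R^+,r,R^-)$, where $r\in R$ and $R\setminus\{r\}$ is the disjoint union of $R^+$ and $R^-$ |
| depth | $d$ | $(d-1,r,d-1)$, where $r$ lies in an arbitrary finite set $\mathit{gen}_{\mathit{splits}}(X)$ |

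Unions indexed by triples below range over these splits.

**Recursive generators.** On data $X$ and an exhausted budget, each generator returns $\{\mathit{DL}(X)\}$. Otherwise, the size-constrained generator $\mathit{gen}_{\rm rec}$ and the binary-feature generator $\mathit{gen}_{\rm BF}$ are given by

$$
\mathit{gen}(\mathit{xs},R)=\bigcup_{(R^+,r,R^-)}\mathit{DN}\big(\mathit{gen}(\mathit{xs},R^+)|\mathit{xs}^+,\ r,\ \mathit{gen}(\mathit{xs},R^-)|\mathit{xs}^-\big), \tag{4}
$$

and the depth-constrained generator by

$$
\mathit{gen}_{\rm depth}(X,d)=\bigcup_{r\in \mathit{gen}_{\mathit{splits}}(X)}\mathit{DN}\big(\mathit{gen}_{\rm depth}(X^+,d-1),\ r,\ \mathit{gen}_{\rm depth}(X^-,d-1)\big). \tag{5}
$$

The original clauses for one rule and for depth one are instances of these equations.

**Sequential generators.** To *insert* a rule $r$ into a tree, start at the root. At a branch labeled $s$, go left if $\boldsymbol K_{sr}=1$, go right if $\boldsymbol K_{sr}=-1$, and fail otherwise. On reaching a leaf, split it by $r$.

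The set $\mathit{gen}_{\rm vec}(\mathit{xs},R)$ consists of the trees obtained from $\mathit{DL}(\mathit{xs})$ by successfully inserting the rules of $R$ in some order. The set $\mathit{gen}_{\rm kperms}(\mathit{xs},R)$ consists of the valid orderings themselves, each evaluated by the tree it encodes. The main proof uses only the finiteness of these two sets.

**The five problems.** Given a finite set of rules $\mathit{rs}$ and a size $K$, the three size-constrained search spaces are

$$
\mathcal S_{\rm x}(K,\mathit{rs})=\bigcup_{R\subseteq\mathit{rs},\ |R|=K}\mathit{gen}_{\rm x}(\mathit{xs},R),\qquad {\rm x}\in\{{\rm rec},{\rm vec},{\rm kperms}\}.
$$

The other two are $\mathit{gen}_{\rm depth}(\mathit{xs},d)$ and $\mathit{gen}_{\rm BF}(\mathit{xs},R)$. Each problem asks for a set that solves its search space.

### 4.3 Five solutions for optimal decision tree problems

He's three dynamic programs $\mathit{sodt}_{\rm rec}$, $\mathit{odt}_{\rm BF}$ and $\mathit{odt}_{\rm depth}$ are one recursion, run with the three kinds of splits. It returns $\{\mathit{DL}(X)\}$ on an exhausted budget, and otherwise

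$$
\mathit{dp}(X,q)=\mathit{min}_E\bigcup_{(q^+,r,q^-)}\mathit{DN}\big(\mathit{dp}(X^+,q^+),\ r,\ \mathit{dp}(X^-,q^-)\big). \tag{6}
$$

The solvers $\mathit{sodt}_{\rm vec}$ and $\mathit{sodt}_{\rm kperms}$ are, by definition, $\mathit{min}_E$ applied to their generators.

**Lemma 3** *Best of the best.* If $A_i$ solves $S_i$ for each $i$ in a finite index set, then $\mathit{min}_E\bigcup_i A_i$ solves $\bigcup_i S_i$.

**Proof** The first union is contained in the second, and no member of $S_i$ is better than the member of $A_i$. Thus either both unions are empty, or a minimizer of the first also minimizes the second. ∎

**Theorem 4** *Five optimal algorithms* (He, 2025). Let $E$ be monotone.

1. For each of rec, BF and depth, and every budget $q$, the set $\mathit{dp}(\mathit{xs},q)$ solves $\mathit{gen}(\mathit{xs},q)$.
2. For each ${\rm x}\in\{{\rm rec},{\rm vec},{\rm kperms}\}$,
$$
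\mathit{min}_E\bigcup_{R\subseteq\mathit{rs},\ |R|=K}\mathit{sodt}_{\rm x}(\mathit{xs},R)\quad\text{solves}\quad\mathcal S_{\rm x}(K,\mathit{rs}).
$$

**Proof** For $X\subseteq\mathit{xs}$, put $S(X,d)=\mathit{gen}_{\rm depth}(X,d)$ in the depth case, and

$$
S(X,R)=\mathit{gen}(\mathit{xs},R)\,|\,X
$$

in the other two. In all cases $S(\mathit{xs},q)=\mathit{gen}(\mathit{xs},q)$. Moreover, $S(X,q)=\{\mathit{DL}(X)\}$ if $q$ is exhausted, and otherwise

$$
S(X,q)=\bigcup_{(q^+,r,q^-)}\mathit{DN}\big(S(X^+,q^+),\ r,\ S(X^-,q^-)\big). \tag{7}
$$

For depth, this is (5). For rec and BF, restrict both sides of (4) to $X$ and apply (1) with $\mathit{xs}^\pm\cap X=X^\pm$.

We show by induction on the size of $q$ that, for every $X$, *the trees in $S(X,q)$ hold only items of $X$, and $\mathit{dp}(X,q)$ solves $S(X,q)$.* If $q$ is exhausted, both sets equal $\{\mathit{DL}(X)\}$. Otherwise, the first claim follows from (7), since $X^\pm\subseteq X$.

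For the second claim, fix a split and write $S^\pm=S(X^\pm,q^\pm)$ and $A^\pm=\mathit{dp}(X^\pm,q^\pm)$. By induction, $A^\pm$ solves $S^\pm$, and restriction to $r^\pm$ fixes every tree in $S^\pm$. Hence

$$
\mathit{DN}(A^+,r,A^-)\quad\text{solves}\quad\mathit{DN}(S^+,r,S^-).
$$

Indeed, both sides are empty if $S^+$ or $S^-$ is, and otherwise this is (2). Applying Lemma 3 to the unions in (6) and (7) completes the induction.

Taking $X=\mathit{xs}$ gives part 1. For part 2, $\mathit{sodt}_{\rm x}(\mathit{xs},R)$ solves $\mathit{gen}_{\rm x}(\mathit{xs},R)$, by part 1 for rec and by definition otherwise. Apply Lemma 3 again. ∎

### 4.4 Non-existence of monotonicity

One example marks two limits of the theorem.

**Proposition 5** *Limits of dynamic programming.*

1. Even for a monotone objective of the form (3), insertion of a rule is not monotone, either for trees or for permutations.
2. There is an objective of the form (3), with $g(a,b)\ge\max(a,b)$, for which $\mathit{sodt}_{\rm rec}$ returns a suboptimal tree.

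**Proof** Let $\mathit{xs}=\{1,2,3,4\}$ and $r_i^+=\{x:x\le i\}$ for $i=1,2,3$. Set $\boldsymbol K_{r_ir_j}=\operatorname{sign}(i-j)$. Take $f=1$ and $g(a,b)=3|a|+2|b|$. All costs are positive, so $E$ is monotone.

A tree with one rule costs $g(1,1)=5$. The insertion order $[r_1,r_2]$ gives cost $g(1,5)=13$, while $[r_2,r_1]$ gives $g(5,1)=17$. The five trees on all three rules have the following costs.

| Insertion order | Cost |
|---|---|
| $[r_1,r_2,r_3]$ | $g(1,13)=29$ |
| $[r_1,r_3,r_2]$ | $g(1,17)=37$ |
| $[r_2,r_1,r_3]$ | $g(5,5)=25$ |
| $[r_3,r_1,r_2]$ | $g(13,1)=41$ |
| $[r_3,r_2,r_1]$ | $g(17,1)=53$ |

Adding $r_3$ anywhere in the better order $[r_1,r_2]$ gives cost at least $29$. Appending it to the worse order gives $25$. This proves part 1.

Now change the single value $g(1,17)$ to $17$, which preserves $g\ge\max$. The second tree becomes optimal, with cost $17$. Recursion (6) discards its right subtree, because $13<17$. It then compares the costs $29$, $25$ and $41$, and returns a tree of cost $25$. ∎

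### 4.5 Comparison of definitions and proofs

**The size-constrained definitions agree.** Equation (7) also identifies the generated trees. Call a tree *proper over* $(X,R)$ if:

- its branch labels are the rules of $R$, each used once;
- $\boldsymbol K_{rs}=1$ whenever $s$ lies in the left subtree of $r$, and $\boldsymbol K_{rs}=-1$ whenever it lies in the right subtree;
- each leaf holds exactly the items of $X$ routed to it.

**Proposition 6** *Exhaustiveness.* Both $\mathit{gen}_{\rm rec}(\mathit{xs},R)$ and $\mathit{gen}_{\rm vec}(\mathit{xs},R)$ equal the set of proper trees over $(\mathit{xs},R)$. These are also the trees encoded by $\mathit{gen}_{\rm kperms}(\mathit{xs},R)$.

**Proof** A tree with root $r$ is proper over $(X,R)$ exactly when $(R^+,r,R^-)$ is a split and its subtrees are proper over $(X^\pm,R^\pm)$. The sets of proper trees therefore satisfy (7), with the same base case, and so equal $S(X,R)$.

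A successful insertion preserves properness. Conversely, inserting the rules of a proper tree in level order rebuilds it, because $\boldsymbol K$ directs each rule along its own path. This is the encoding of He and Little (2025). ∎

**What the proof saves.** In the proof of Theorem 4, generator (4) is unfolded once and is never evaluated on any dataset other than $\mathit{xs}$. We therefore need no interchange identity, no auxiliary generator, and no theory of downwards accumulation. The three DP derivations become one, and their induction step shares Lemma 3 with the reduction to the simplified problem.

For the depth-constrained theorem taken alone, there is no mismatch to remove. Our proof then reduces to the classical Bellman induction, which we do not claim to shorten.

## 5. Geometric foundation

### 5.1 Splitting rules from data points

Let $\mathit{xs}$ consist of $N$ points of $\mathbb R^D$. Let $\phi(x)\in\mathbb R^{G+1}$ list the monomials of degree at most $M\ge1$, where $G=\binom{D+M}{D}-1$. A nonzero vector $w$ defines a rule with positive region $w^+=\{x:w\cdot\phi(x)\ge0\}$. We assume *general position*: $N>G$, and any $G+1$ of the vectors $\phi(x)$, $x\in\mathit{xs}$, are linearly independent.

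He (2025) restricts the search to hypersurfaces through $G$ data points. Under the convention above, which is also the original one, this can lose the optimum. Label the vertices of a tetrahedron $0,0,1,1$. Some plane separates the two classes, but every plane through three vertices puts those three in one leaf and makes an error.

The remedy is to assign the points on the hypersurface to its two sides in all possible ways. This idea is classical; see, for example, Murthy et al. (1994).

For each $G$-element set $F\subseteq\mathit{xs}$, choose $w_F\ne0$ orthogonal to $\phi(F)$. It is unique up to scale, and $w_F\cdot\phi(x)\ne0$ for all $x\in\mathit{xs}\setminus F$.

**Lemma 7** *Hypersurface partitions.* The sets $\mathit{xs}\cap w^+$ are exactly the sets

$$
\{x\in\mathit{xs}:\sigma w_F\cdot\phi(x)>0\}\cup B,\qquad |F|=G,\quad\sigma=\pm1,\quad B\subseteq F.
$$

**Proof** Given $w$, consider the cone of vectors $z$ with $z\cdot\phi(x)\ge0$ on $\mathit{xs}\cap w^+$ and $z\cdot\phi(x)\le0$ on the rest of $\mathit{xs}$. It contains $w$. It contains no line, because the vectors $\phi(x)$ span $\mathbb R^{G+1}$.

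A nonzero polyhedral cone in $\mathbb R^{G+1}$ that contains no line has an extreme ray, on which $G$ independent constraints are tight (Schrijver, 1986, Chapter 8). Our cone therefore contains some $\sigma w_F$. This vector classifies $\mathit{xs}\setminus F$ as $w$ does, so we may take $B=F\cap w^+$.

Conversely, choose $z$ with $z\cdot\phi(x)=1$ on $B$ and $z\cdot\phi(x)=-1$ on $F\setminus B$. For small $\varepsilon>0$, the vector $\sigma w_F+\varepsilon z$ induces the required set. ∎

### 5.2 Complexity of the hypersurface decision tree problem

**Corollary 8** *Optimal hypersurface trees.* Fix $D,M,K\ge1$ and the number of classes. For data in general position, a tree of minimum 0-1 loss among all trees with $K$ hypersurface splits of degree at most $M$ can be found in $O(N^{GK+1})$ arithmetic operations. Empty leaves and repeated rules are allowed.

**Proof** Lemma 7 gives a list $H$ of $m=2^{G+1}\binom NG$ rules, each computable in $O(N)$ operations. Any rule in a tree can be replaced by a member of $H$ that splits $\mathit{xs}$ in the same way. This changes no leaf.

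Take the number $k$ of branch nodes as the budget, with splits $(i,r,k-1-i)$ for $r\in H$ and $0\le i<k$. The trees on $X$ with $k$ branch nodes labeled from $H$ satisfy (7). The induction in Theorem 4 therefore shows that (6) returns an optimal one.

A call with budget $k$ examines $mk$ candidates. Each takes $O(N)$ operations and two calls with smaller budgets. For fixed $K$, the total is $O(m^KN)=O(N^{GK+1})$. ∎

## 6. Conclusion

Restricting the output of a generator turns its definition, in one step, into the recursion followed by its algorithm. A single application of Bellman's induction then proves the size-constrained, depth-constrained and binary-feature DP theorems together, and the five optimal algorithms follow. The proof assumes only monotonicity of the objective, and it applies unchanged to any further search space that satisfies (7).

## References

R. Bellman. *Dynamic Programming*. Princeton University Press, 1957.

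R. Bird. The promotion and accumulation strategies in transformational programming. *ACM Transactions on Programming Languages and Systems*, 6(4):487–504, 1984.

R. Bird and O. de Moor. *Algebra of Programming*. Prentice Hall, 1997.

L. Breiman, J. Friedman, R. Olshen, and C. Stone. *Classification and Regression Trees*. Wadsworth, 1984.

P. Chumpitaz-Flores and O. Miranda. Learning one decision tree across survival prediction horizons. arXiv:2612.11676, 2026.

J. Gibbons. Computing downwards accumulations on trees quickly. *Theoretical Computer Science*, 169(1):67–80, 1996.

R. Giegerich and C. Meyer. Algebraic dynamic programming. In *Algebraic Methodology and Software Technology*, 2002.

X. He. Foundational theory for optimal decision tree problems. I. Algorithmic and geometric foundations. arXiv:2509.11226, 2025.

X. He and M. A. Little. Proper decision trees: An axiomatic framework for solving optimal decision tree problems with arbitrary splitting rules. arXiv:2503.01455, 2025.

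R. M. Karp and M. Held. Finite-state processes and dynamic programming. *SIAM Journal on Applied Mathematics*, 15(3):693–718, 1967.

S. K. Murthy, S. Kasif, and S. Salzberg. A system for induction of oblique decision trees. *Journal of Artificial Intelligence Research*, 2:1–32, 1994.

A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

N. Upadhya and E. Cohen. Literati: Towards anytime optimal shape generalized trees via AO\*. arXiv:2609.09299, 2026.

J. G. M. van der Linden, M. M. de Weerdt, and E. Demirović. Necessary and sufficient conditions for optimal decision trees using dynamic programming. *Advances in Neural Information Processing Systems*, 36:9173–9212, 2023.
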